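# A SHORT PROOF OF SELECTION CONSISTENCY FOR SEWAGE MONITORING WITH EXOGENOUS BIOMARKERS AND NON-EXPLOSIVE DYNAMICS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang, Zhang, Xi and Song (2025) select sewage manholes by mixed integer least squares. Their main theorem asserts selection consistency under sub-Gaussian white noise when a grouping sensitivity exceeds an explicit threshold. We give a short, self-contained proof with the same threshold, for fixed lag orders and exogenous biomarkers. If the lagged responses are treated as a fixed design, the proof consists of one elementary tail bound and the binomial theorem. For the actual time series, one lemma of linear algebra covers stable autoregressions, and a differencing step covers unit roots. No relation between the numbers of days and manholes is needed. We show by example that the assertion can fail with an explosive root, or with feedback from the responses to the biomarkers.

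*Key words and phrases:* Method of mixtures, mixed integer optimization, selection consistency, transitional model.

## 1. Introduction

Wastewater can reveal infections that are never reported, but a surveillance program can afford to sample only some of its manholes. Zhang et al. (2025) choose them by mixed integer optimization (MIO), regressing daily case counts on their own past and on past viral concentrations averaged over the chosen sites. Their Theorem 1 states that this procedure recovers the true sites when every wrong choice is separated from the truth by an explicit margin.

Conditions of this kind were developed for best subset selection by Shen et al. (2013) and Guo et al. (2021), and for homogeneity fusion by Wang et al. (2022). Zhang, Liu and Yang (2026) give a recent treatment for fixed designs. The usual argument compares the residual sums of squares of two fitted models, splits the difference into linear and quadratic forms in the noise, and balances their separate tail bounds. Lagged responses add a difficulty, because the projections defining these forms then depend on the noise.

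We compare a wrong model with the true mean instead. A wrong model can win only if the noise has a large component in a space of bounded dimension, and one volume comparison bounds the probability of this event. The argument needs no concentration theorem for quadratic forms, no covering net and no eigenvalue condition on the biomarkers. The original proof is in a supplement that we could not consult, so the comparison above is with the standard method for such theorems.

Several ingredients are known. The first step is the basic inequality of least squares (van de Geer, 2000). Lemma 1 is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) with a uniform mixing measure. That method requires some control of the coefficients or of the design; Chen et al. (2026), for example, assume a smoothness condition. Here the shift structure of the lags supplies the control. Inequality (S.2) is a weaker form of a result of Leskelä and Zhukov (2025). The differencing step is in the spirit of the prefiltering of Simchowitz et al. (2019). Our counterexample uses the inconsistency of least squares under common explosive roots (Nielsen, 2009; Phillips and Magdalinos, 2013).

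Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Model Formulation

Manhole $j\in\{1,\dots,m\}$ has a weight $w_j$ and a biomarker series $G_j(1),\dots,G_j(T)$. A label vector $\alpha\in\{0,1\}^m$ defines the average $x_\alpha(t)=\sum_j\alpha_jw_jG_j(t)/\sum_j\alpha_jw_j$, taken to be zero if the denominator vanishes. With stars marking true values, the transitional model is

$$y(t)=\sum_{p=1}^P\beta_p^*x_{\alpha^*}(t-p)+\sum_{q=1}^Q\gamma_q^*y(t-q)+\gamma_0^*+\epsilon(t).$$

Put $n=T-\max(P,Q)$ and number the last $n$ days $1,\dots,n$. Stacking them gives

$$y=X_{\alpha^*}\beta^*+Z\bar\gamma^*+\epsilon. \tag{2.1}$$

Here $X_\alpha$ holds the $P$ lags of $x_\alpha$, and $Z$ holds a column of ones and the $Q$ lags of the response. We write $\gamma=(\gamma_1,\dots,\gamma_Q)^\top$ and $\bar\gamma=(\gamma_0,\gamma^\top)^\top$.

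The weights and the initial responses are nonrandom. We call the biomarkers *exogenous* if they are nonrandom too. The case where these quantities are jointly independent of $\epsilon$ follows by conditioning, because our bounds are uniform in them.

### 2.2 Estimation via Mixed Integer Optimization

The MIO constraints amount to $\theta=\beta\alpha^\top$. The MIO estimator is therefore $\hat\theta=\hat\beta\hat\alpha^\top$, where

$$(\hat\alpha,\hat\beta,\hat{\bar\gamma})\in\operatorname*{argmin}_{\alpha\in\{0,1\}^m,\ \beta\in\mathbb R^P,\ \bar\gamma\in\mathbb R^{Q+1}}\|y-X_\alpha\beta-Z\bar\gamma\|^2. \tag{2.2}$$

The oracle estimator $\hat\theta^{(ol)}$ solves the same problem with $\alpha$ held at $\alpha^*$. If that problem has several solutions, both estimators choose among them by the same rule. Thus $\hat\alpha=\alpha^*$ implies $\hat\theta=\hat\theta^{(ol)}$.

## 3. Theoretical Guarantees

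We use the noise condition of Zhang et al. (2025), spelling out that white noise has constant variance.

**Condition 1.** *(Sub-Gaussian white noise) The errors are independent, with mean zero, common variance $\tau^2$ and $\mathbb E\exp(\epsilon_t^2/\sigma^2)\le2$.*

As $T,m\to\infty$, the quantities $P,Q,\sigma,\tau$ and $\gamma^*$ stay fixed. All the others may vary.

Let $\Delta=X_\alpha\beta+Z\bar\gamma-X_{\alpha^*}\beta^*-Z\bar\gamma^*$ be the error in the fitted mean, and let $d(\alpha,\alpha^*)$ be the number of wrong labels. The grouping sensitivity of Zhang et al. (2025), with the intercept counted among the columns of $Z$, is

$$c_{\min}=\min_{\alpha\ne\alpha^*,\,\beta,\,\bar\gamma}\frac{\|\Delta\|^2}{(T-1)\,d(\alpha,\alpha^*)}.$$

Their hypothesis is

$$c_{\min}>\frac{40\sigma^2}{3\{T-\max(P,Q)\}}\log m. \tag{3.1}$$

If $Z$ is treated as a fixed design, (3.1) is an inequality between numbers. In the actual time series it is an event. We cover both readings. Factor the autoregressive polynomial as

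$$\phi(z)=1-\sum_{q=1}^Q\gamma_q^*z^q=\prod_{i=1}^Q(1-\lambda_iz).$$

The autoregression is *stable* if every $|\lambda_i|<1$, and *non-explosive* if every $|\lambda_i|\le1$.

**Theorem 1.** *Assume Condition 1 and exogenous biomarkers. Suppose that in (2.1) either*

*(a) $Z$ is a nonrandom matrix and $\gamma^*$ is arbitrary, or*

*(b) $Z$ holds the lagged responses and the autoregression is non-explosive.*

*Then, as $T,m\to\infty$ at any relative rate,*

$$\mathbb P\{\hat\alpha\ne\alpha^*\text{ and (3.1) holds}\}\to0.$$

*In particular, if (3.1) holds surely or with probability tending to one, then $\mathbb P(\hat\alpha\ne\alpha^*)\to0$ and $\mathbb P(\hat\theta\ne\hat\theta^{(ol)})\to0$.*

The original statement does not mention the roots $\lambda_i$, and its model asks only that each error be independent of past data. The next result shows that neither restriction in the time-series case can be omitted.

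**Proposition 1.** *There are transitional models with $P=Q=1$ and $T,m\to\infty$ in which Condition 1 holds, (3.1) holds surely for large $T$, and $\liminf\mathbb P(\hat\alpha\ne\alpha^*)\ge1/2$. One has exogenous biomarkers and $\gamma_1^*=2$. Another has $\gamma_1^*=0$ and a biomarker that depends on the responses, with each error still independent of past data.*

Theorem 1 is proved in Section S1 and Proposition 1 in Section S2.

## 4. Concluding Remarks

The proof uses only two features of the network. Each label vector determines a nonrandom matrix with $P$ columns, and $\binom md$ label vectors have exactly $d$ errors. Theorem 1 therefore also holds for any fixed number of exogenous biomarkers per manhole. In case (a), the proof does not use the equality of the variances, and it allows $40/3$ to be replaced by any constant above $8$.

## Supplementary Material

### S1. Proof of Theorem 1

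Rescale so that $\sigma=1$. We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes constants that depend only on $P,Q,\tau$ and $\gamma^*$.

#### S1.1 Reduction to a Tail Bound

For $\alpha\ne\alpha^*$, put $d=d(\alpha,\alpha^*)$ and $r=r_d=(\tfrac{10}3d\log m)^{1/2}$. Let $F_\alpha$ be the event that the column space of $(X_\alpha,X_{\alpha^*},Z)$ contains a unit vector $v$ with $\langle\epsilon,v\rangle\ge r$.

Suppose that (3.1) holds and a minimizer in (2.2) has label $\alpha$. It fits at least as well as the true parameters, so $\|\epsilon-\Delta\|^2\le\|\epsilon\|^2$. Since $T-1\ge n$, (3.1) gives $\|\Delta\|>2r$. Hence

$$\langle\epsilon,\Delta/\|\Delta\|\rangle\ge\|\Delta\|/2>r,$$

and $F_\alpha$ occurs. It is therefore enough to find an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that, for large $n$ and $m$ and all $\alpha\ne\alpha^*$,

$$\mathbb P(F_\alpha\cap\Omega)\le e^{-0.31r^2}=m^{-31d/30}. \tag{S.1}$$

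Indeed, these bounds sum over $\alpha$ to $(1+m^{-31/30})^m-1$, which tends to zero. Note that $r\ge r_1\to\infty$.

#### S1.2 The Tail Bound and the Fixed Design

For real $\lambda$ and $x$, Taylor's formula gives

$$e^{\lambda x}-1-\lambda x=\frac{\lambda^2x^2}2\int_0^1\!\!\int_0^1e^{\min(s,t)\lambda x}\,ds\,dt\le(e^{\lambda^2/2}-1)(e^{x^2}-1),$$

because $\min(s,t)\lambda x\le s\lambda^2/2+tx^2$. Taking expectations under Condition 1,

$$\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2/2}. \tag{S.2}$$

**Lemma 1.** *Let $D\subset\mathbb R^n$ be a nonrandom subspace, and let $|\cdot|$ be a nonrandom norm on $\mathbb R^Q$. Let $U$ be an $n\times Q$ matrix whose $t$-th row depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. For $r>0$ and $R\ge0$, consider the event that*

*(i) $\|Ug\|\le|g|$ for all $g\in\mathbb R^Q$, and*

*(ii) some $v=x+Uh$ with $x\in D$ and $|h|\le R$ satisfies $\|v\|\le1$ and $\langle\epsilon,v\rangle\ge r$.*

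*Its probability is at most $(1+r+2rR)^ke^{(1-r^2)/2}$, where $k=\dim D+Q$.*

*Proof.* Give $D\times\mathbb R^Q$ the norm $\|x\|+|h|$, with unit ball $B$, and put

$$f(x,h)=\langle\epsilon,x+Uh\rangle-\tfrac12\|x+Uh\|^2.$$

By (S.2) and successive conditioning, $\mathbb Ee^{f(x,h)}\le1$ at each fixed point. Thus

$$M=\frac1{\operatorname{vol}B}\int_{(1+r+2rR)B}e^f\qquad\text{satisfies}\qquad\mathbb EM\le(1+r+2rR)^k.$$

On the event, take $(x,h)$ from (ii) and put $b=r(x,h)$, so that $f(b)\ge r^2/2$. Since $\|x\|\le1+R$, the ball $b+B$ lies in the domain of integration. Expand the quadratic $f$ about $b$ on this ball. The linear term averages to zero, and the quadratic term is at least $-1/2$ by (i). Jensen's inequality gives $M\ge e^{(r^2-1)/2}$, and Markov's inequality finishes the proof. ∎

Taking $U=0$ and $R=0$, we get for every nonrandom subspace $D$

$$\mathbb P\{\langle\epsilon,v\rangle\ge r\text{ for some unit }v\in D\}\le(1+r)^{\dim D+Q}e^{(1-r^2)/2}. \tag{S.3}$$

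In case (a), the space defining $F_\alpha$ is nonrandom and has dimension at most $2P+Q+1$. So (S.3) gives (S.1), with $\Omega$ the whole sample space. **This proves Theorem 1(a).**

#### S1.3 Lagged Responses

We turn to case (b). We may assume $\tau>0$, since otherwise $\mathbb P(F_\alpha)=0$. Let $S$ be the lag matrix, so that $Sx=(0,x_1,\dots,x_{n-1})^\top$, and put

$$u=\phi(S)^{-1}\epsilon,\qquad U=(Su,\dots,S^Qu),\qquad\kappa=\|\phi(S)^{-1}\|\ge1.$$

Then $\epsilon=u-U\gamma^*$, and the $t$-th row of $U$ depends only on earlier errors. The vector $y-u$ obeys a nonrandom recursion, so the lag columns of $Z$ differ from $U$ by a nonrandom matrix. The vector $v$ in $F_\alpha$ therefore has the form $x+Uh$, where $x$ lies in a nonrandom space $D=D_\alpha$ of dimension at most $2P+Q+1$.

To apply Lemma 1 we need a bound on $h$. If $h$ is large, then $x$ and $Uh$ nearly cancel. Shifting this relation in time yields a good predictor of $\epsilon$ whose coefficients are bounded, and we can use it in place of $v$.

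Let $D^+$ be the span of the spaces $(S^\top)^qD$, $0\le q\le Q$, and the last $Q$ coordinate vectors. It is nonrandom, and $\dim D^+\le C$.

**Lemma 2.** *Let $K=1+9\kappa$. On $F_\alpha$ there is a vector $v'=x'+Uh'$ with $x'\in D^+$ and*

$$\|v'\|\le1,\qquad\langle\epsilon,v'\rangle\ge0.8r,\qquad\|h'\|_\infty\le\frac{K^Q+\|\gamma^*\|_\infty}{\|\epsilon\|}.$$

*Proof.* Take $v=x+Uh$ from $F_\alpha$, and note that $\|\epsilon\|\ge r$. Put $h_0=1/\|\epsilon\|$, and let $q\in\{0,\dots,Q\}$ maximize $|h_q|K^{-q}$. Then $|h_j/h_q|\le K^{j-q}$ for all $j$. If $q=0$, take $v'=v$. Otherwise put

$$\xi=\frac1{h_q}(S^\top)^q\Big(v-\sum_{1\le j<q}h_jS^ju\Big)=\frac1{h_q}(S^\top)^q\Big(x+\sum_{j\ge q}h_jS^ju\Big).$$

Since $\|v\|=h_0\|\epsilon\|$ and $\|u\|\le\kappa\|\epsilon\|$, the first expression gives

$$\|\xi\|\le\kappa\|\epsilon\|\sum_{j=0}^{q-1}K^{j-q}\le\|\epsilon\|/9.$$

So $v'=0.9(\epsilon-\xi)/\|\epsilon\|$ has $\|v'\|\le1$ and $\langle\epsilon,v'\rangle\ge0.8\|\epsilon\|\ge0.8r$. The matrix $(S^\top)^qS^q$ changes only the last $q$ coordinates. The second expression and $\epsilon=u-U\gamma^*$ therefore give

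$$\epsilon-\xi\in D^+-U\gamma^*-\sum_{j>q}(h_j/h_q)S^{j-q}u.$$

This is the required form, with the stated bound on $h'$. ∎

The event $\Omega_0=\{\tau\sqrt n/2\le\|\epsilon\|\le2\tau\sqrt n\}$ has probability tending to one, by Chebyshev's inequality. On $F_\alpha\cap\Omega_0$, both conditions of Lemma 1 hold with $D^+$ for $D$, with $0.8r$ for $r$, and with

$$|h|=2\tau\sqrt n\,Q\kappa\|h\|_\infty,\qquad R=4Q\kappa(K^Q+\|\gamma^*\|_\infty).$$

Hence

$$\mathbb P(F_\alpha\cap\Omega_0)\le(C\kappa r)^Ce^{-0.32r^2}. \tag{S.4}$$

Expanding each $(I-\lambda_iS)^{-1}$ shows that $\kappa\le\prod_i\sum_{j=0}^{n-1}|\lambda_i|^j$. In the stable case this is bounded, so (S.4) gives (S.1). **This proves Theorem 1(b) for stable autoregressions.**

#### S1.4 Unit Roots

For any non-explosive autoregression $\kappa\le n^Q$, so (S.4) still gives (S.1) when $r\ge\log n$. Suppose now that $r=r_d<\log n$. We difference the series at lag $\ell=\lceil n/r^4\rceil$, which is at most $2n/r^4$ for large $n$. The real matrix

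$$H=\prod_{i=1}^Q(I-\lambda_i^\ell S^\ell)\qquad\text{satisfies}\qquad\|H\|\le2^Q,\quad\|H^{-1}\|\le\lceil n/\ell\rceil^Q\le(2r^4)^Q.$$

It turns $Uh$ into a moving average of order at most $Q\ell$:

$$HUh=p_h(S)\epsilon,\qquad p_h(z)=\Big(\sum_{q=1}^Qh_qz^q\Big)\prod_{i=1}^Q\sum_{j=0}^{\ell-1}(\lambda_iz)^j.$$

Let $N(h)$ be $\tau\sqrt n$ times the Euclidean norm of the coefficients of $p_h$. This is a nonrandom norm on $\mathbb R^Q$. By the Cauchy–Schwarz inequality, $\|p_h(S)\|\le CN(h)/r^2$.

Let $\Omega_d$ be the event that $N(h)/2\le\|HUh\|\le2N(h)$ for all $h$. To bound its probability, choose a basis $h^1,\dots,h^Q$ whose polynomials have orthonormal coefficient vectors. Each Gram entry $\langle HUh^i,HUh^j\rangle/(n\tau^2)$ is an average of $n$ terms, whose second moments are bounded by (S.2). Terms at least $Q\ell$ apart are independent, and all but the first $Q\ell$ have mean $\delta_{ij}$. The mean squared deviation of the entry from $\delta_{ij}$ is thus at most $C\ell/n$. Chebyshev's inequality gives $\mathbb P(\Omega_d^c)\le Cr_d^{-4}$.

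Let $\Omega$ be the intersection of $\Omega_0$ and all $\Omega_d$ with $r_d<\log n$. Since $\sum_{d\ge1}r_d^{-4}\le C/\log^2m$, we have $\mathbb P(\Omega)\to1$.

The vectors $p_h(S)^\top Hx$, for $h\in\mathbb R^Q$ and $x\in D$, span a nonrandom space of dimension at most $Q\dim D$. Apply (S.3) to this space. On $\Omega$, outside an event of probability at most $(Cr)^Ce^{-r^2/2}$, we get for all such $h,x$ and large $m$

$$|\langle HUh,Hx\rangle|=|\langle\epsilon,p_h(S)^\top Hx\rangle|\le\frac CrN(h)\|Hx\|\le\frac12\|HUh\|\,\|Hx\|.$$

Every unit vector $v=x+Uh$ then satisfies $4^Q\ge\|Hv\|^2\ge\frac34\|HUh\|^2$, so $N(h)\le C$. On $\Omega$ we also have $\|Ug\|\le2(2r^4)^QN(g)$ for all $g$. Lemma 1, with $|g|=2(2r^4)^QN(g)$ and $R=Cr^{4Q}$, now gives

$$\mathbb P(F_\alpha\cap\Omega)\le(Cr)^Ce^{-r^2/2}.$$

This implies (S.1) and completes the proof of Theorem 1. ∎

### S2. Proof of Proposition 1

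Take $P=Q=1$, $n=T-1$, $m=\lfloor n^{1/4}\rfloor$ and unit weights. Let the errors be independent fair signs, so that Condition 1 holds with $\sigma^2=1/\log2$. Write $e_t$ for the coordinate vectors, and put $g=(0,2^2,2^3,\dots,2^n)^\top$. Let the lagged biomarker column be $me_n$ at the first manhole and $mg$ at every other manhole.

Set $\alpha^*=(1,0,\dots,0)^\top$, $\beta^*=1$, $\gamma_1^*=2$ and $\gamma_0^*=0$, and start the response at $2$. The lagged response column $z$ then satisfies $z_1=2$ and $z_{t+1}=2z_t+\epsilon_t$, and $y=2z+me_n+\epsilon$.

*The hypothesis holds.* For any wrong label,

$$\Delta=b(g+\eta e_n)-me_n+hz+c\mathbf 1$$

with real $b,h,c$ and $0\le\eta\le1$. For $n\ge4$,

$$\begin{aligned}\Delta_1&=2h+c,&\Delta_3-2\Delta_2&=\epsilon_2h-c,\\ \Delta_2&=4b+(4+\epsilon_1)h+c,&\qquad\Delta_n-2\Delta_{n-1}&=\epsilon_{n-1}h-c+\eta b-m.\end{aligned}$$

The first row bounds $|h|$ and $|c|$ by $C\|\Delta\|$. The second row then bounds $|b|$ and $m$ in the same way. Hence $c_{\min}\ge m/(Cn)$, and (3.1) holds surely for large $n$.

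*A wrong model fits well.* Put $\zeta=2+\sum_{s=1}^n2^{-s}\epsilon_s$ and $\rho_t=\sum_{s=t+1}^n2^{t-s}\epsilon_s$. Solving the recursion gives

$$y-\zeta g=2\zeta e_1+me_n-\rho.$$

We have $|\zeta|\le3$ and $\mathbb E\|\rho\|^2\le n/3$. By Markov's inequality, with probability at least $1/2$ the second manhole alone achieves a residual sum of squares of at most $2n/3+o(n)$.

*The oracle does not.* The oracle fits the last coordinate exactly. On the other $n-1$ coordinates, its residual is $\epsilon$ minus the projection of $\epsilon$ on the span of $\mathbf 1$ and $z$. Restrict both vectors to these coordinates and normalize them. Since $2^{t-1}\le z_t\le2^{t+1}$, the normalized $z$ has bounded $\ell_1$-norm. Its inner product with $\epsilon$ is therefore $O(1)$, and its inner product with the normalized $\mathbf 1$ is $o(1)$. The normalized $\mathbf 1$ has inner product $O_{\mathbb P}(1)$ with $\epsilon$. So the oracle's residual sum of squares is $n-O_{\mathbb P}(1)$, and $\liminf\mathbb P(\hat\alpha\ne\alpha^*)\ge1/2$.

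For the second example, replace the first manhole's column by $me_n+2z$ and set $\gamma_1^*=0$. This changes neither $y$, nor the true mean, nor the column space of any $(X_\alpha,Z)$. So $c_{\min}$ and the minimizing labels are unchanged, and each error is still independent of past data. ∎
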